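# Momentum ResNets with Tied Weights Represent Every Smooth Map on a Compact Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous limit, a Momentum ResNet with tied weights releases each input from rest in a fixed force field, $\varepsilon\ddot x+\dot x=f(x)$, and returns its position at time $1$. Sander, Ablin, Blondel and Peyré proved that linear residual functions represent every linear map up to a multiplicative factor. We show that nonlinear residual functions remove both restrictions. In dimension $d\ge2$ and for every $\varepsilon>0$, every smooth map is represented **exactly** on any compact set by one smooth, time-independent $f$. No rescaling, output layer or learned initial speed is needed. The condition $d\geq 2$ is sharp, and in dimension one every continuous map can still be approximated up to a factor. It follows that Momentum ResNets repeating a single shallow block are universal approximators in the uniform norm. We also complete the classification of the matrices represented by linear residual functions.

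## 1. Introduction

**Problem setup.** Momentum ResNets (Sander et al., 2021) are invertible networks obtained by adding a velocity to the forward rule of a ResNet. With weights tied between layers, their continuous model is

$$\varepsilon\ddot x+\dot x=f(x),\qquad (x(0),\dot x(0))=(x_0,0),\tag{1}$$

and the output is $\phi_1^f(x_0)=x(1)\in\mathbb R^d$. Sander et al. ask which maps are of the form $\phi_1^f$. Their main theorem treats $f(x)=\theta x$. It gives a threshold $\lambda_\varepsilon\in(-1,0)$ such that a real matrix diagonalizable over $\mathbb C$ is represented if and only if its real eigenvalues below $\lambda_\varepsilon$ have even multiplicity. Every linear map is thus represented after shrinking, while a reflection across a hyperplane is out of reach for all $\varepsilon$.

The nonlinear problem is harder because $f$ sees neither time nor velocity. The trajectories of a $d$-dimensional set of inputs sweep a $(d+1)$-dimensional set in phase space, on which the force is a function of only $d$ variables. Each value of $f$ is shared by a continuum of inputs, so they cannot be steered one at a time.

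**Contributions.** Our main result, Theorem 1, states that for $d\ge2$ the model (1) represents every smooth map exactly on any compact set. The target need not be injective or preserve orientation. Corollary 1 deduces universal approximation in the uniform norm for tied shallow blocks, with an error that decays faster than any power of the width for smooth targets and the $\tanh$ activation.

Two shorter results complete the picture. Proposition 1 settles the case left open in the linear theorem, that of Jordan blocks at $\lambda_\varepsilon$. Proposition 2 shows that in dimension one, where Theorem 1 fails, universal approximation holds up to a multiplicative factor.

## 2. Background and previous works

**First-order models.** The flow of a neural ODE (Chen et al., 2018) is a homeomorphism, which limits what it can represent (Dupont et al., 2019). Tying the weights adds further constraints. Liu et al. (2026) show that autonomous flows interpolate finite data with distinct targets when $d\ge2$, but are not uniformly dense in the continuous maps. Exact representation of general maps is known if one learns a vector field on $\mathbb R^{2d}$ and adds linear layers (Zhang et al., 2020; Kuehn & Kuntz, 2023). The phase space of (1) also has dimension $2d$, but only a field on $\mathbb R^d$ is learned.

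**Second-order models.** Norcliffe et al. (2020) allow a learned initial speed and a velocity-dependent force. A freely learned initial speed makes representation immediate (Sander et al., 2021, Appendix B.2). Universal approximation is known for Hamiltonian networks with layer-dependent weights (Zakwan et al., 2023) and for large systems of forced oscillators (Lanthaler et al., 2023).

The closest sequel to Sander et al. is Ruiz-Balet et al. (2022). They prove finite interpolation and $L^2$ approximation for Momentum ResNets started from rest. Their residual function is a single neuron with time-dependent weights, and their time horizon depends on the accuracy. Our residual function is general but does not depend on time. To our knowledge, even uniform approximation of all continuous maps by (1) was not known.

**Table 1. Representation results for Momentum ResNets started from rest.**

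| | Residual function | Tied weights | Targets | Sense |
|---|---|---|---|---|
| Sander et al. | linear | yes | linear | exact on $\mathbb R^d$, up to a factor |
| Ruiz-Balet et al. | one neuron | no | $L^2$ | approximate in $L^2$ |
| Theorem 1 | smooth | yes | smooth | exact on compact sets |
| Corollary 1 | one hidden layer | yes | continuous | uniform on compact sets |

**Tools.** We build a reference motion and correct it by a force supported in a tube. Liu et al. (2026) follow this pattern for finitely many points. For a continuum of points the correction loses derivatives, so we use the Nash–Moser theorem (Hamilton, 1982), as Agrachev & Caponigro (2009) did for time-dependent control of diffeomorphisms. The linearized problem is one of tomography. Condition (5) below is a form of the completeness condition of Tuy (1983). Our approximate inverse follows the treatment of generalized Radon transforms by Beylkin (1984) and uses Kuranishi's change of frequency variables.

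**Notations.** Smooth means $C^\infty$, and $C_c^\infty$ denotes smooth maps with compact support. We write $\|\cdot\|_n$ for the $C^n$ norm, $\mathbb B_\rho$ for the closed ball of radius $\rho$ centered at $0$, and $e_1,\dots,e_d$ for the canonical basis. A vector is split as $x=(x_\parallel,x_\perp)\in\mathbb R\times\mathbb R^{d-1}$. We set $\mu=1/\varepsilon$.

## 3. Momentum ResNets with tied weights

**Discrete and continuous models.** With depth $L$ and momentum $\gamma=1-\frac1{\varepsilon L}$, the network iterates

$$v_{n+1}=\gamma v_n+(1-\gamma)\tfrac1Lf(x_n),\qquad x_{n+1}=x_n+v_{n+1},\qquad v_0=0.\tag{2}$$

In the variables $(x_n,Lv_n)$, this is the semi-implicit Euler scheme for (1) with step $1/L$. For Lipschitz $f$, the output $x_L$ therefore converges to $\phi_1^f(x_0)$, uniformly on compact sets.

**Initial speed.** Our main result also covers an initial speed imposed in advance:

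$$\varepsilon\ddot x+\dot x=f(x),\qquad (x(0),\dot x(0))=(x_0,\nu(x_0)).\tag{3}$$

Here $\nu$ is a given smooth map that does not depend on $f$. We say that $f$ *represents $h$ on $K$* if $x(1)=h(x_0)$ for all $x_0\in K$.

## 4. Representation capabilities

We first describe the obstructions for linear residual functions and in dimension one. We then show that they disappear for nonlinear residual functions in higher dimension. All proofs are in the Appendix.

### 4.1 Linear residual functions

For $f(x)=\theta x$, Sander et al. compute $\phi_1^f=\Psi_\varepsilon(\theta)$, where $\Psi_\varepsilon$ is the entire function

$$\Psi_\varepsilon(z)=e^{-\frac1{2\varepsilon}}\sum_{n\ge0}\Big(\frac1{(2n)!}+\frac1{2\varepsilon(2n+1)!}\Big)\Big(\frac z\varepsilon+\frac1{4\varepsilon^2}\Big)^n .$$

Their threshold is $\lambda_\varepsilon=\min_{\mathbb R}\Psi_\varepsilon$. For general matrices, their Theorem 2 shows that an even number of copies of each Jordan block is necessary for the eigenvalues $\lambda<\lambda_\varepsilon$, and sufficient if imposed for all $\lambda\le\lambda_\varepsilon$. The exact condition lies between the two.

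**Proposition 1 (All representable matrices).** *A matrix $A\in\mathbb R^{d\times d}$ belongs to $\Psi_\varepsilon(\mathbb R^{d\times d})$ if and only if both of the following hold.*

1. *Each Jordan block with a real eigenvalue $\lambda<\lambda_\varepsilon$ occurs an even number of times.*
2. *The Jordan blocks with eigenvalue $\lambda_\varepsilon$ can be split into pairs whose sizes differ by at most one, and single blocks of size one.*

This obstruction persists at the equilibria of a nonlinear field. If $f(x^*)=0$, then $\phi_1^f(x^*)=x^*$ and $D\phi_1^f(x^*)=\Psi_\varepsilon(Df(x^*))$. To represent a reflection on a ball, one must therefore send even its fixed points on a round trip.

### 4.2 Dimension one

On the line, dissipation of energy forbids such round trips.

**Proposition 2 (Universality up to a factor).** *Let $d=1$ and $\varepsilon>0$.*

1. *For every Lipschitz $f$, $\max_{x_0=\pm1}|\phi_1^f(x_0)+2x_0|\ge1$.*
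2. *For every compact $K$, continuous $h:K\to\mathbb R$ and $\eta>0$, there are $\alpha>0$ and $f\in C_c^\infty(\mathbb R)$ such that $\sup_K|\alpha^{-1}\phi_1^f-h|<\eta$.*

The first item is a direct consequence of Sander et al. (2021, Appendix B.3). It shows that the factor $\alpha$ cannot be removed.

### 4.3 Universality in dimension at least two

**Theorem 1 (Every smooth map is representable).** *Let $d\ge2$ and $\varepsilon>0$. Let $K\subset\mathbb R^d$ be compact, and let $h,\nu:\mathbb R^d\to\mathbb R^d$ be smooth. There exists $f\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ such that the solution of (3) satisfies*

$$x(1)=h(x_0)\qquad\text{for all }x_0\in K.$$

*In particular, this holds for the model (1), where $\nu=0$.*

A smooth $f$ with compact support has a smooth output map. Theorem 1 is therefore a characterization: a map on $K$ is represented by such an $f$ **if and only if** it extends smoothly to $\mathbb R^d$. In contrast with the linear case, this class does not depend on $\varepsilon$. It contains every linear map, with no condition on the spectrum.

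**Corollary 1 (Universality of one tied block).** *Let $d\ge2$ and $\varepsilon>0$, and let $\sigma$ be a Lipschitz, non-polynomial activation. For every compact $K$, continuous $h:K\to\mathbb R^d$ and $\eta>0$, there is a block $f(x)=W_2^\top\sigma(W_1x+b)$ such that $\sup_K|\phi_1^f-h|<\eta$. The same bound holds for the network (2) at every sufficiently large depth.*

*If $h$ is smooth and $\sigma=\tanh$, the best error of the model (1) with $N$ hidden units is $O(N^{-k})$ for every $k$.*

**How the force is built.** A strong force sends the whole cloud of inputs around a long loop, which closes at time $1$. Since the cloud is small compared with the loop, its position along the loop acts as a clock.

A static force placed along the loop then acts like a time-dependent one, with one restriction: at each instant it cannot distinguish particles aligned with the direction of motion. We turn the cloud while it travels, so that the force sees it from enough directions. As in tomography, these partial views suffice to give it any small smooth velocity profile.

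This stage is compressed into a short time $\tau$, which multiplies the velocities by $1/\tau$. The rest of the loop converts them into the required displacements.

## Conclusion

In dimension at least two, any positive amount of inertia makes a single time-independent residual function exactly universal on compact sets. Theorem 1 is an existence result. Its trajectories travel far from the data, and we give no bound on the size of $f$ and no guarantee on training. We leave open representation on all of $\mathbb R^d$, and the initial speed $v_0=f(x_0)$, which depends on the learned function.

## References

- Agrachev, A. and Caponigro, M. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C*, 26, 2009.
- Beylkin, G. The inversion problem and applications of the generalized Radon transform. *Comm. Pure Appl. Math.*, 37, 1984.
- Chen, R. T. Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. Neural ordinary differential equations. *NeurIPS*, 2018.
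- Dupont, E., Doucet, A., and Teh, Y. W. Augmented neural ODEs. *NeurIPS*, 2019.
- Gantmacher, F. R. *The Theory of Matrices*, vol. 1. Chelsea, 1959.
- Hamilton, R. S. The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.*, 7, 1982.
- Kuehn, C. and Kuntz, S.-V. Embedding capabilities of neural ODEs. arXiv:2308.01213, 2023.
- Lanthaler, S., Rusch, T. K., and Mishra, S. Neural oscillators are universal. arXiv:2305.08753, 2023.
- Leshno, M., Lin, V., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.
- Liu, Q., Lü, Q., and Zuazua, E. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.
- Mhaskar, H. N. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 1996.
- Norcliffe, A., Bodnar, C., Day, B., Simidjievski, N., and Liò, P. On second order behaviour in augmented neural ODEs. *NeurIPS*, 2020.
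- Ruiz-Balet, D., Affili, E., and Zuazua, E. Interpolation and approximation via Momentum ResNets and Neural ODEs. *Systems & Control Letters*, 162, 2022.
- Sander, M. E., Ablin, P., Blondel, M., and Peyré, G. Momentum residual neural networks. *ICML*, 2021.
- Seeley, R. T. Extension of $C^\infty$ functions defined in a half space. *Proc. Amer. Math. Soc.*, 15, 1964.
- Tuy, H. K. An inversion formula for cone-beam reconstruction. *SIAM J. Appl. Math.*, 43, 1983.
- Zakwan, M., d'Angelo, M., and Ferrari-Trecate, G. Universal approximation property of Hamiltonian deep neural networks. arXiv:2303.12147, 2023.
- Zhang, H., Gao, X., Unterman, J., and Arodz, T. Approximation capabilities of neural ODEs and invertible residual networks. *ICML*, 2020.

# Appendix

## A. Proofs

Sections A.1 and A.2 prove the two propositions. Section A.3, which does not depend on them, proves Theorem 1. Section A.4 proves the corollary.

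### A.1 All representable matrices – Proof of Proposition 1

If $A=\Psi_\varepsilon(\theta)$, then $\theta$ commutes with $A$, so it preserves the kernel and the range of $(A-\lambda_\varepsilon\mathrm{Id})^d$. Hence $A$ is representable if and only if its restrictions to these complementary subspaces are. On the range, $\lambda_\varepsilon$ is not an eigenvalue, and Theorem 2 of Sander et al. gives condition 1. We may therefore assume that $\lambda_\varepsilon$ is the only eigenvalue of $A$.

The zeros $z_j$ of $\Psi_\varepsilon$ are real, because they are eigenvalues of the Sturm–Liouville problem $\varepsilon\ddot u+\dot u=zu$, $\dot u(0)=u(1)=0$. Since $\Psi_\varepsilon$ has order $1/2$, Hadamard's factorization gives

$$\Psi_\varepsilon'(z)/\Psi_\varepsilon(z)=\sum_j(z-z_j)^{-1}.$$

Let $\Psi_\varepsilon(z)=\lambda_\varepsilon$, which is nonzero. If $z\notin\mathbb R$, the sum has nonzero imaginary part, so $\Psi_\varepsilon'(z)\ne0$. If $z\in\mathbb R$, then $z$ is a minimizer, so $\Psi_\varepsilon'(z)=0$ and $\Psi_\varepsilon''(z)=-\lambda_\varepsilon\sum_j(z-z_j)^{-2}\neq0$.

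We apply the classical rule for the Jordan form of a matrix function (Gantmacher, 1959, Chapter VI). A pair of conjugate non-real blocks of $\theta$ of size $n$ produces two blocks of size $n$. A real block of size $n$ produces blocks of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. This proves that condition 2 is necessary.

Conversely, each pair or single block in condition 2 is produced by one real block at a minimizer. This gives a real $\theta$ with $\Psi_\varepsilon(\theta)$ similar to $A$. The similarity can be chosen real, and conjugating $\theta$ concludes the proof. ∎

### A.2 Dimension one – Proof of Proposition 2

Sander et al. (2021, Appendix B.3) show that $\phi_1^f(1)\le-1$ and $\phi_1^f(-1)\ge1$ cannot both hold. This gives item 1.

For item 2, we may assume that $h(x)=\sum_nh_nx^n$ is a polynomial. Choose $\kappa\in(\pi/2,\pi)$ with $\cos\kappa+\frac\mu{2\kappa}\sin\kappa=0$, and set

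$$\omega=\kappa^2+\frac{\mu^2}4,\qquad u(t)=e^{-\mu t/2}\Big(\cos\kappa t+\frac\mu{2\kappa}\sin\kappa t\Big),\qquad G(t)=e^{-\mu t/2}\,\frac{\sin\kappa t}\kappa .$$

The functions $u$ and $G$ solve $\ddot y+\mu\dot y+\omega y=0$ with initial data $(1,0)$ and $(0,1)$. We have $G>0$ on $(0,1]$, $\dot u=-\omega G$ and $u(1)=0$. Thus $u>0$ on $[0,1)$, and $m_n=\int_0^1G(1-t)u(t)^n\,dt$ is positive.

Let $g(x)=\sum_nh_nx^n/m_n$. Take $f(x)=\varepsilon(-\omega x+\alpha g(x))$, cut off outside a large interval. Expanding the solution in $\alpha$ gives, uniformly on $K$,

$$\phi_1^f(x_0)=u(1)x_0+\alpha\int_0^1G(1-t)\,g(u(t)x_0)\,dt+O(\alpha^2)=\alpha h(x_0)+O(\alpha^2).$$

It remains to take $\alpha$ small. ∎

### A.3 Every smooth map is representable – Proof of Theorem 1

Dots denote derivatives in the time $t$. Primes on functions denote derivatives in the fast time $s=t/\tau$.

#### A.3.1 Turning the cloud

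For a path of matrices $U(s)\in\mathbb R^{d\times d}$, consider

$$J'=UJ,\qquad p'=Up+q,\qquad q'=-Uq,\qquad (J,p,q)(0)=(\mathrm{Id},0,e_1).\tag{4}$$

The matrix $J$ will be the deformation of the cloud, and $p$ its rescaled velocity. Thus $w=J^{-1}p$ is the direction of motion seen from the cloud. By (4), $w'=J^{-1}q$.

**Lemma 1 (A complete set of views).** *There are $S>1$ and $U\in C_c^\infty((1,S),\mathbb R^{d\times d})$ such that $p_\parallel>0$ on $(0,S]$, $q_\parallel(S)>0$, and*

$$\text{for every }k\in\mathbb R^d\setminus\{0\},\text{ the function }s\mapsto k\cdot w(s)\text{ has a simple zero in }(0,S).\tag{5}$$

*Proof.* We first build a piecewise smooth $U$ in three stages.

*Stage 1.* Take $U=0$ on $[0,1]$ and $U=e_2e_1^\top$ on $[1,2]$. Then $p_\parallel(s)=s$ on $[0,2]$. The vectors $\bar p:=p(2)=2e_1+e_2$ and $q(2)=e_1-e_2$ are independent.

*Stage 2.* Complete $b_1=w(2)$ and $b_2=w'(2)$ to a basis $b_1,\dots,b_d$. In this stage, lengths and orthogonality refer to the scalar product that makes this basis orthonormal. Choose a smooth path $b(s)$, $s\in[2,s_*]$, in the unit sphere of $\mathrm{span}(b_2,\dots,b_d)$. We require that $b(2)=b_2$, and that for each $j\ge2$ it equals $b_j$ on some interval of length $2\pi$. Set

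$$\hat w(s)=\cos(s-2)\,b_1+\sin(s-2)\,b(s).$$

Then $(\hat w,\hat w')(2)=(b_1,b_2)$. The vector $\hat w$ has length $1$, and $\hat w'$ is orthogonal to it with length at least $1$. They are independent, so there is a smooth matrix path $Q$ with

$$Q\hat w=-\hat w',\qquad Q\hat w'=-\tfrac12\hat w''.$$

Continue $J$ by $J'=JQ$, and put $U=JQJ^{-1}$, $p=J\hat w$, $q=J\hat w'$. Then $p'=Up+q=0$ and $q'=Uq+J\hat w''=-Uq$. So (4) holds, with $p=\bar p$ and $w=\hat w$.

If $k\neq0$, then $(k\cdot b_1,k\cdot b_j)\ne(0,0)$ for some $j\ge2$. On the interval where $b=b_j$, the function $k\cdot w$ is a nonzero sinusoid. It therefore has a simple zero in $(2,s_*)$.

*Stage 3.* For $s\ge s_*$, set $p=\bar p$ and $q=q(s_*)+(s-s_*)\bar p$. These vectors are independent, so we can choose a smooth $U$ with $Up=-q$ and $Uq=-p$. Then (4) holds. Stop at a time $S>s_*$ with $q_\parallel(S)>0$.

*Smoothing.* Approximate $U$ in $L^1$ by elements of $C_c^\infty((1,S))$. Nothing changes on $[0,1]$. By Gronwall's lemma $(J,p,q)$ converges uniformly, so $w$ converges in $C^1$. The two positivity conditions persist. A simple zero of $k\cdot w$ persists under small changes of $k$ and $C^1$-small changes of $w$. By compactness of the unit sphere, (5) persists too. ∎

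From now on $U$ is fixed and extended by zero. Define

$$\Pi(s)\xi=\xi_\perp-\xi_\parallel\,\frac{p_\perp(s)}{p_\parallel(s)},\qquad P(s)=\Pi(s)J(s)\in\mathbb R^{(d-1)\times d}.$$

Both extend smoothly to $[0,S]$, since $p=se_1$ near $0$. The matrix $P(s)$ has rank $d-1$, and its kernel is $\mathbb Rw(s)$ for $s>0$.

#### A.3.2 A reference loop

**Lemma 2 (Round trip).** *For all small $\tau>0$, there are $F^\tau\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ and a solution $c^\tau:[0,1]\to\mathbb R^d$ of $\ddot c+\mu\dot c=F^\tau(c)$ with the following properties, where $M^\tau(t)=DF^\tau(c^\tau(t))$.*

*(a) $c^\tau(0)=\dot c^\tau(0)=c^\tau(1)=0$, and $c^\tau$ is injective on $[0,1)$.*

*(b) For $s\in[0,S]$, we have $\tau^2M^\tau(\tau s)=(U'+U^2+\tau\mu U)(s)$ and $\dot c^\tau(\tau s)=\tau p^\tau(s)$. Here $p^\tau_\parallel>0$ on $(0,S]$, and $p^\tau\to p$ in $C^\infty([0,S])$ as $\tau\to0$.*

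*(c) The solutions of $\ddot\xi+\mu\dot\xi=M^\tau\xi$ satisfy $\xi(1)=A_\tau\xi(\tau S)+B_\tau\dot\xi(\tau S)$. As $\tau\to0$, the matrix $A_\tau$ stays bounded and $B_\tau$ converges to an invertible matrix.*

*Proof.* Let $\bar q=q(S)$. Let $z$ solve $\ddot z+\mu\dot z=1$ with $z(0)=\dot z(0)=0$, so that $\dot z>0$ for $t>0$.

*The departure.* On $[0,\infty)$, let $(p^\tau,q^\tau)$ solve

$$p'=Up+q,\qquad q'=-(U+\tau\mu\,\mathrm{Id})q,\qquad (p,q)(0)=(0,e_1).$$

Then $(p^\tau)''+\tau\mu(p^\tau)'=(U'+U^2+\tau\mu U)p^\tau$. For small $\tau$ we have $p^\tau_\parallel>0$ on $(0,\infty)$. This is explicit on $(0,1]$ and follows by continuity on $[1,S]$. Beyond $S$, we have $(p^\tau_\parallel)'=q^\tau_\parallel>0$.

Set $\hat c^\tau(t)=\int_0^t\tau p^\tau(r/\tau)\,dr$. The force $\ddot{\hat c}^\tau+\mu\dot{\hat c}^\tau$ equals $e_1$ on $[0,\tau]$. For $t\ge\tau S$ it equals the constant $q^\tau(S)+\tau\mu p^\tau(S)$, which tends to $\bar q$. Position and velocity are $O(\tau)$ on $[0,\tau S]$. Hence $\hat c^\tau\to z\bar q$ uniformly on $[0,1]$, and in $C^\infty([\frac15,1])$.

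*The return.* The segments $z([0,\frac35])\bar q$ and $[-\frac\varepsilon5,0]e_1$ meet only at $0$, because $\bar q_\parallel>0$. Join their free ends by an embedded arc in a plane containing them. This gives a smooth $c^0:[0,1]\to\mathbb R^d$, injective on $[0,1)$, with $\dot c^0\ne0$ on $(0,1]$ and

$$c^0(t)=z(t)\bar q\ \text{ on }[0,\tfrac35],\qquad c^0(t)=\varepsilon(t-1)e_1\ \text{ on }[\tfrac45,1].$$

Let $\mathbf n=\dot c^0/|\dot c^0|$, which is constant on $(0,\frac35]$. Let $O$ solve $\dot O=(\dot{\mathbf n}\mathbf n^\top-\mathbf n\dot{\mathbf n}^\top)O$ with $O(0)=\mathrm{Id}$. Then $O$ is orthogonal and $O\bar q=|\bar q|\mathbf n$.

The matrix $B=|\dot c^0|\,O/|\bar q|$ is invertible on $(0,1]$ and satisfies $B\bar q=\dot c^0$. It equals $\dot z\,\mathrm{Id}$ on $[0,\frac35]$ and is constant on $[\frac45,1]$. So $M^0=(\ddot B+\mu\dot B)B^{-1}$ extends smoothly to $[0,1]$ and vanishes on these two intervals. It satisfies $\dddot c^{\,0}+\mu\ddot c^0=M^0\dot c^0$.

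*Gluing.* Let $\varrho$ be smooth, equal to $1$ on $[0,\frac15]$ and to $0$ on $[\frac25,1]$. For $\tau S<\frac15$, set $c^\tau=\varrho\hat c^\tau+(1-\varrho)c^0$. For small $\tau$, the following facts give (a):

- $\dot c^\tau_\parallel>0$ on $(0,\frac35]$, and $c^\tau=c^0$ on $[\frac25,1]$;
- $c^\tau([0,\frac25])$ is disjoint from $c^0([\frac35,\frac45])$, by uniform convergence;
- $c^\tau_\parallel<0$ on $[\frac45,1)$.

Define

$$M^\tau(t)=\begin{cases}\tau^{-2}(U'+U^2+\tau\mu U)(t/\tau),&t\in[0,\frac15],\\[2pt] (\dddot c^{\,\tau}+\mu\ddot c^\tau)(\dot c^\tau)^\top/|\dot c^\tau|^2,&t\in[\tau S,\frac35],\\[2pt] M^0(t),&t\in[\frac25,1].\end{cases}$$

The formulas vanish on the overlaps, so $M^\tau$ is smooth. On all of $[0,1]$,

$$\dddot c^{\,\tau}+\mu\ddot c^\tau=M^\tau\dot c^\tau.\tag{6}$$

Moreover $\sup_{[\tau S,1]}|M^\tau-M^0|\to0$. Since $B(0)=0$ and $\dot B(0)=\mathrm{Id}$, we obtain (c), with $B_\tau\to B(1)$. Property (b) holds by construction.

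*The field.* The image of $c^\tau$ is a smooth embedded circle, which coincides with the $e_1$-axis near $0$. Near both $t=0$ and $t=1$, the force $\Phi=\ddot c^\tau+\mu\dot c^\tau$ equals $e_1$, and $M^\tau=0$. So $\Phi$ and $M^\tau$ are smooth functions on this circle. Let $\pi$ be the nearest-point projection onto it. Near the circle, set

$$F^\tau(x)=\Phi(\pi(x))+M^\tau(\pi(x))\,(x-\pi(x)),$$

and extend it with a cutoff. On the circle, $F^\tau=\Phi$ and $DF^\tau=M^\tau$. The last identity is immediate in the normal directions, and follows from (6) in the tangent direction. ∎

#### A.3.3 Tame maps

We use the language of Hamilton (1982). A continuous map between spaces of smooth functions is *tame* if, locally, $\|\mathcal P(u)\|_n\le C_n(1+\|u\|_{n+r})$ for a fixed $r$ and all large $n$. It is *smooth tame* if it is smooth, and it and all its derivatives are tame. The smooth functions on a compact manifold, possibly with boundary, form a tame Fréchet space. We need three standard facts.

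**(T1)** The following operations are smooth tame: products, derivatives, integration in some of the variables, composition, and inversion of diffeomorphisms equal to the identity outside a fixed compact set. Composites of smooth tame maps are smooth tame (Hamilton, 1982, II.2).

**(T2)** If a smooth tame family of linear maps has a continuous and tame family of inverses, then the family of inverses is smooth tame (Hamilton, 1982, II.3.1).

**(T3)** Consider the solution $y$ of an ODE as a function of time and parameters in compact sets. As long as it stays in a fixed compact set, it is a smooth tame function of the vector field $Z$ and of the initial condition.

To check (T3), rescale time so that the final time is one more parameter. For $C^1$-bounded data, $y$ is $C^1$-bounded. The composition estimate $\|Z\circ y\|_n\le C_n(1+\|Z\|_n+\|y\|_n)$ and Gronwall's lemma then give $\|y\|_n\le C_n(1+\|Z\|_n+\|y(0)\|_n)$. Derivatives with respect to the data solve the successive variational systems, to which the same estimate applies.

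**Nash–Moser theorem** (Hamilton, 1982, Theorem III.1.1.3). *Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. If $D\mathcal P$ has a smooth tame family of right inverses on this set, then $\mathcal P$ is locally surjective.*

#### A.3.4 A right inverse for integrals along curves

Fix $\rho>0$ and a smooth path $W_0:[0,S]\to\mathrm{GL}_d(\mathbb R)$. Let $\Gamma_0(s,x)=(s,P(s)x)$.

**Lemma 3 (Tame right inverse).** *There are $\chi\in C_c^\infty((0,S)\times\mathbb R^{d-1})$ and a neighborhood $\mathcal U$ of $(W_0,\Gamma_0)$ in $C^\infty([0,S]\times\mathbb B_{2\rho},\mathbb R^{d\times d}\times\mathbb R^d)$ with the following property. For $(W,\Gamma)\in\mathcal U$ and $v\in C^\infty(\mathbb B_\rho,\mathbb R^d)$, the equation*

$$Tg(x):=\int_0^SW(s,x)\,(\chi g)(\Gamma(s,x))\,ds=v(x),\qquad x\in\mathbb B_\rho,$$

*has a smooth solution $g$ supported in $\operatorname{supp}\chi$, which is linear in $v$ and smooth tame in $(W,\Gamma,v)$.*

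*Proof.* We shrink $\mathcal U$ finitely many times. We allow complex values, since taking the real part of $g$ preserves the equation.

*Step 1: frequency coordinates.* Let $\Xi(s,\eta)=P(s)^\top\eta$ for $\eta\in\mathbb R^{d-1}$. The range of $P(s)^\top$ is $w(s)^\perp$. Given $k\ne0$, let $s$ be a simple zero from (5), and write $k=\Xi(s,\eta)$. Differentiating $Pw=0$ gives

$$w\cdot\partial_s\Xi=\eta\cdot P'w=-k\cdot w'\ne0,$$

so $D\Xi$ is invertible at $(s,\eta)$.

By compactness and homogeneity, $\mathbb R^d\setminus\{0\}$ is covered by finitely many open cones $\mathcal O_j$ carrying smooth local inverses $k\mapsto(s_j(k),\eta_j(k))$ of $\Xi$. Here $s_j$ and $\eta_j$ are positively homogeneous of degrees $0$ and $1$. Let $(\psi_j)$ be a subordinate smooth partition of unity, homogeneous of degree $0$. On the image of the $j$-th inverse, set

$$m_j(s,\eta)=\psi_j(\Xi(s,\eta))\,|\det D\Xi(s,\eta)|\,W_0(s)^{-1},$$

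and set $m_j=0$ elsewhere. The sum $m=\sum_jm_j$ is smooth for $\eta\neq0$ and homogeneous of degree $1$ in $\eta$. It vanishes for $s$ outside a compact interval $I_0\subset(0,S)$. Choose $\chi$ equal to $1$ on $I_0\times\{|y|\le1+2\rho\max|P|\}$.

*Step 2: normalization of $\Gamma$.* Let $I_1\subset(0,S)$ be a compact neighborhood of the projection of $\operatorname{supp}\chi$ on the $s$-axis. Multiply $(W,\Gamma)-(W_0,\Gamma_0)$ by a fixed cutoff, supported in the interior of $[0,S]\times\mathbb B_{2\rho}$ and equal to $1$ on $I_1\times\mathbb B_\rho$. This does not change $Tg$ on $\mathbb B_\rho$, since the old and new integrands both vanish for $s\notin I_1$.

The map $(s,x)\mapsto(\Gamma_\parallel(s,x),x)$ is now a diffeomorphism equal to the identity outside a fixed compact set. Use $\Gamma_\parallel$ as the integration variable, and absorb the Jacobian in $W$. By (T1), we may thus assume that

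$$\Gamma(s,x)=(s,Y(s,x)),$$

where $Y(s,x)-P(s)x$ is small and supported in a fixed compact subset of the interior of $[0,S]\times\mathbb B_{2\rho}$. The formula for $Tg(x)$ now makes sense for all $x$.

*Step 3: an approximate inverse.* For smooth $u$ supported in $\mathbb B_{2\rho}$, define

$$\mathcal Gu(s,y)=\frac{\chi(s,y)}{(2\pi)^d}\int_{\mathbb R^{d-1}}m(s,\eta)\Big(\int e^{i\eta\cdot(y-Y(s,\bar x))}u(\bar x)\,d\bar x\Big)d\eta .$$

We check that this is smooth tame in $(Y,u)$. Write $Y(s,x)=P(s)H_s(x)$, where

$$H_s(x)=x+P^\top(PP^\top)^{-1}(Y(s,x)-Px)$$

is a diffeomorphism close to the identity. The inner integral equals $e^{i\eta\cdot y}\,\widehat{u_s}(P(s)^\top\eta)$, with $u_s=(u\circ H_s^{-1})|\det DH_s^{-1}|$. By (T1), the function $u_\bullet:(s,x)\mapsto u_s(x)$ is smooth tame in $(Y,u)$.

The map $u_\bullet\mapsto\mathcal Gu$ is a fixed linear map. Since $|P^\top\eta|\ge C^{-1}|\eta|$, differentiation under the integral and the decay of Fourier transforms give $\|\mathcal Gu\|_n\le C_n\|u_\bullet\|_{n+d+1}$. This proves the claim.

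*Step 4: computation of $T\mathcal G$.* Let $x\in\mathbb B_{2\rho}$. We have $\chi(s,Y(s,x))=1$ for $s\in I_0$. Substituting $(s,\eta)=(s_j(k),\eta_j(k))$ in the $j$-th term gives

$$T\mathcal Gu(x)=\sum_j\frac1{(2\pi)^d}\iint e^{i\eta_j\cdot(Y(s_j,x)-Y(s_j,\bar x))}\,\psi_j(k)\,W(s_j,x)W_0(s_j)^{-1}u(\bar x)\,d\bar x\,dk .$$

Let $\Delta(s,x,\bar x)=\int_0^1D_xY(s,\bar x+\lambda(x-\bar x))\,d\lambda-P(s)$. On the support of the integrand, the phase equals $(x-\bar x)\cdot\Lambda_j$, where

$$\Lambda_j(x,\bar x,k)=k+\tilde\psi_j(x,\bar x,k/|k|)\,\Delta(s_j(k),x,\bar x)^\top\eta_j(k).$$

Here $\tilde\psi_j$ is a fixed cutoff with compact support in $\mathbb R^{2d}\times(\mathcal O_j\cap\mathbb S^{d-1})$. It equals $1$ when $x,\bar x\in\mathbb B_{2\rho}$ and $k\in\operatorname{supp}\psi_j$.

Since $\Delta$ is small, $(x,\bar x,k)\mapsto(x,\bar x,\Lambda_j/|\Lambda_j|)$ is a diffeomorphism of $\mathbb R^{2d}\times\mathbb S^{d-1}$, equal to the identity outside a fixed compact set. By homogeneity, $k\mapsto\Lambda_j$ is a diffeomorphism of $\mathbb R^d\setminus\{0\}$. By (T1), its inverse $k_j(x,\bar x,\ell)$, restricted to $|\ell|=1$, is smooth tame in $Y$. The substitution $\ell=\Lambda_j$ yields

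$$T\mathcal Gu(x)=\mathrm{Op}(a)u(x):=\frac1{(2\pi)^d}\iint e^{i(x-\bar x)\cdot\ell}\,a(x,\bar x,\ell)\,u(\bar x)\,d\bar x\,d\ell,\tag{7}$$

$$a=\sum_j\psi_j(k_j)\,W(s_j(k_j),x)\,W_0(s_j(k_j))^{-1}\,|\det\partial_\ell k_j| .$$

To justify the substitution, first insert the factor $e^{-\lambda|k|^2}$ with $\lambda>0$, so that Fubini's theorem applies. The $\bar x$-derivatives of $e^{-\lambda|k_j|^2}$ are bounded uniformly in $\lambda$ and $\ell$. Integration by parts in $\bar x$ and dominated convergence then allow $\lambda\to0$.

The amplitude $a$ is homogeneous of degree $0$ in $\ell$. Its restriction to $|\ell|=1$ is smooth tame in $(W,Y)$, and $a=\mathrm{Id}$ at $(W_0,\Gamma_0)$.

*Step 5: removal of the error.* Let $\beta$ be a cutoff supported in the interior of $\mathbb B_{2\rho}$ and equal to $1$ on $\mathbb B_\rho$. Set $r=\beta(x)(a-\mathrm{Id})\beta(\bar x)$, with norms taken on $|\ell|=1$. By (7),

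$$T\mathcal G(\beta u)=u+\mathrm{Op}(r)u\quad\text{on }\mathbb B_\rho.\tag{8}$$

Let $n_0=2d+1$, and let $\hat r(\alpha,\bar\alpha,\ell)$ be the Fourier transform of $r$ in $(x,\bar x)$. It is bounded by $C\|r\|_{n_0}(1+|\alpha|+|\bar\alpha|)^{-n_0}$. Up to a constant, $\mathrm{Op}(r)$ is the integral over $(\alpha,\bar\alpha)$ of the operators $e^{i\alpha\cdot x}\,\hat r(\alpha,\bar\alpha,-i\nabla)\,e^{i\bar\alpha\cdot x}$. Plancherel's theorem gives

$$\|\mathrm{Op}(r)\|_{L^2\to L^2}\le C\|r\|_{n_0}.\tag{9}$$

Shrink $\mathcal U$ so that this bound is at most $\frac12$ and $\|r\|_{n_0+1}\le1$.

For smooth $\bar v$ supported in $\mathbb B_{2\rho}$, the equation $u+\mathrm{Op}(r)u=\bar v$ then has a unique solution in $L^2$, and it is supported in $\mathbb B_{2\rho}$. Conjugating $\mathrm{Op}(r)$ by a translation shifts $r$ in both $x$ and $\bar x$. By (9), the conjugated operator depends smoothly on the translation, in operator norm. So the translates of $u$ depend smoothly on the translation in $L^2$, and $u$ is smooth.

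Integration by parts gives $[\partial_i,\mathrm{Op}(r)]=\mathrm{Op}((\partial_{x_i}+\partial_{\bar x_i})r)$. Differentiate the equation up to $n$ times, use (9), and interpolate:

$$\begin{aligned}\|u\|_{H^n}&\le C_n\Big(\|\bar v\|_{H^n}+\sum_{j=1}^n\|r\|_{n_0+j}\|u\|_{H^{n-j}}\Big)\\&\le C_n\big(\|\bar v\|_{H^n}+\|r\|_{n_0+1}\|u\|_{H^{n-1}}+\|r\|_{n_0+n}\|u\|_{L^2}\big).\end{aligned}$$

By induction,

$$\|u\|_{H^n}\le C_n\big(\|\bar v\|_{H^n}+\|r\|_{n_0+n}\|\bar v\|_{L^2}\big).$$

With the Sobolev embedding, this is a tame estimate. Together with the resolvent identity, it also gives continuity of $(r,\bar v)\mapsto u$. By (T2), this map is smooth tame.

Finally, let $\mathcal E$ be a linear extension operator from $C^\infty(\mathbb B_\rho)$ to smooth functions supported in $\mathbb B_{2\rho}$, bounded in every $C^n$ norm (Seeley, 1964). By (8), $g=\mathcal G\big(\beta\,(\mathrm{Id}+\mathrm{Op}(r))^{-1}\mathcal Ev\big)$ is the required solution. ∎

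#### A.3.5 Exact correction

Given smooth data $\mathcal D=(V,\Theta,\iota,R)$, all with values in $\mathbb R^d$, we look for a force $g$ such that the solution of

$$\xi''=V(s,\xi,\xi')+g(\Theta(s,\xi)),\qquad \xi(0)=x,\quad\xi'(0)=\iota(x)\tag{10}$$

satisfies

$$R(x,\xi(S),\xi'(S))=0.\tag{11}$$

The model data $\mathcal D_0$ are

$$V_0=(U'+U^2)\xi,\qquad\Theta_0=(s,\Pi(s)\xi),\qquad\iota_0=0,\qquad R_0=\xi'.$$

For these data and $g=0$, the solution is $\xi=J(s)x$. It satisfies (11) because $U(S)=0$.

**Lemma 4 (Solvability near the model).** *For every $\rho>0$, there are $\rho'>\rho$, a compact interval $I\subset(0,S)$, an integer $n$ and $\eta_0>0$ with the following property. Let $\mathcal D$ be smooth on the set where $s\in[0,S]$ and $x,\xi,\xi'\in\mathbb B_{\rho'}$, with $\|\mathcal D-\mathcal D_0\|_n<\eta_0$ there. Then there is a smooth $g$ supported in $I\times\{|y|\le\rho'\}$ such that, for all $x\in\mathbb B_\rho$, the solution of (10) satisfies $|\xi|,|\xi'|\le\rho'$ on $[0,S]$, and (11) holds.*

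*Proof.* Let $Z'=-UZ$ with $Z(0)=\mathrm{Id}$. Apply Lemma 3 with $W_0(s)=Z(S)Z(s)^{-1}$ to get $\chi$ and $\mathcal U$. Choose $\rho_1>\rho$ such that $|J(s)x|,|J'(s)x|<\rho_1$ on $[0,S]\times\mathbb B_\rho$. Then choose $I$ and $\rho'>\rho_1$ with $\operatorname{supp}\chi\subset I\times\{|y|\le\rho'\}$.

Multiply $\mathcal D-\mathcal D_0$, in each of its vector variables, by a fixed cutoff equal to $1$ on $\mathbb B_{\rho_1}$ and supported inside $\mathbb B_{\rho'}$. Extend the result periodically in these variables, with a fixed large period, and call it $\zeta$. We seek the force in the form $\chi g$, with $g$ periodic of the same period. The pairs $(\zeta,g)$ of such periodic maps form a tame Fréchet space.

For $(\zeta,g)$ near $0$ in this space, let $\xi(s,x)$ solve (10) with data $\mathcal D_0+\zeta$ and force $\chi g$, for $x\in\mathbb B_{2\rho}$. This is a bounded perturbation of a linear system, so the solution exists on $[0,S]$ and stays in a fixed compact set. Let $\mathcal Q(\zeta,g)\in C^\infty(\mathbb B_\rho,\mathbb R^d)$ be the corresponding left-hand side of (11). By (T1) and (T3), $\mathcal Q$ is smooth tame, and $\mathcal Q(0,0)=0$.

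Let $\Sigma(s,x)$ be the fundamental matrix of the variational equation in $(\xi,\xi')$. By variation of constants,

$$D_g\mathcal Q(\zeta,g)\tilde g\,(x)=\int_0^SW(s,x)\,(\chi\tilde g)(\Gamma(s,x))\,ds,$$

where

$$\Gamma(s,x)=\Theta(s,\xi(s,x)),\qquad W(s,x)=D_{(\xi,\xi')}R\;\Sigma(S,x)\Sigma(s,x)^{-1}\begin{pmatrix}0\\ \mathrm{Id}\end{pmatrix}.$$

The pair $(W,\Gamma)$ is a smooth tame function of $(\zeta,g)$.

At $(0,0)$ we have $\Gamma=\Gamma_0$. To identify $W$ there, let $\tilde\xi''=(U'+U^2)\tilde\xi+\varphi(s)$ with zero initial data. Then $\omega=\tilde\xi'-U\tilde\xi$ solves $\omega'=-U\omega+\varphi$ with $\omega(0)=0$. Hence $\tilde\xi'(S)=\omega(S)=\int_0^SW_0\varphi\,ds$, and $W=W_0$.

Choose a neighborhood $\mathcal V$ of $(0,0)$ on which $(W,\Gamma)\in\mathcal U$, and on which $|\xi|,|\xi'|<\rho_1$ for $x\in\mathbb B_\rho$. On $\mathcal V$, Lemma 3 gives a smooth tame family $\mathcal K$ of right inverses of $D_g\mathcal Q$. The derivative of $\mathcal P(\zeta,g)=(\zeta,\mathcal Q(\zeta,g))$ therefore has the smooth tame right inverse

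$$(\tilde\zeta,v)\mapsto\big(\tilde\zeta,\ \mathcal K(v-D_\zeta\mathcal Q\,\tilde\zeta)\big).$$

By the Nash–Moser theorem, $\mathcal P(\mathcal V)$ contains a neighborhood of $(0,0)$. So there is an $n$ such that, for all $\zeta$ small in $C^n$, some $g$ satisfies $(\zeta,g)\in\mathcal V$ and $\mathcal Q(\zeta,g)=0$. The trajectories starting in $\mathbb B_\rho$ stay where $\mathcal D_0+\zeta=\mathcal D$. Thus $\chi g$ is the required force. ∎

#### A.3.6 End of the proof of Theorem 1

Fix $\rho$ with $K\subset\mathbb B_\rho$, and take $\rho',I,n,\eta_0$ from Lemma 4. Let $I'\subset(0,S)$ be a compact neighborhood of $I$, and let $\kappa\in C_c^\infty((0,S))$ equal $1$ on $I'$. For small $\tau$, write $F,c,M$ for the objects of Lemma 2. We enlarge the loop by a factor $1/\delta$, where $\delta>0$ will be chosen after $\tau$.

*Motion relative to the loop.* Set

$$E_\delta(t,\xi)=\frac{F(c(t)+\delta\xi)-F(c(t))}{\delta}=\int_0^1DF(c(t)+\lambda\delta\xi)\,\xi\,d\lambda .$$

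This is smooth up to $\delta=0$, where it equals $M(t)\xi$. Let $\mathcal T_\delta$ map the position and velocity at time $\tau S$ to the position at time $1$, for the equation

$$\ddot\xi+\mu\dot\xi=E_\delta(t,\xi).\tag{12}$$

As $\delta\to0$, $\mathcal T_\delta(\xi,\dot\xi)\to A_\tau\xi+B_\tau\dot\xi$ with all derivatives on compact sets. We also have $|E_\delta|\le\mathrm{Lip}(F)|\xi|$. Hence the solutions of (12) with $|\xi(\tau S)|\le\rho'$ and $|\dot\xi(\tau S)|\le\rho'/\tau$ stay in a ball $\mathbb B_{\rho''}$, where $\rho''\ge\rho'$ does not depend on $\delta$.

*Coordinates along the loop.* By Lemma 2(b), the map

$$X_\delta(\sigma,y)=\delta^{-1}c(\tau\sigma)+(0,y)$$

is a diffeomorphism from $(0,S)\times\mathbb R^{d-1}$ onto an open slab. For $s\in\operatorname{supp}\kappa$, $|\xi|\le\rho'$ and small $\delta$, let $\hat\Theta(s,\xi)=X_\delta^{-1}(\delta^{-1}c(\tau s)+\xi)$. Its components $(\sigma,y)$ are given by

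$$c_\parallel(\tau\sigma)=c_\parallel(\tau s)+\delta\xi_\parallel,\qquad y=\xi_\perp-\frac{c_\perp(\tau\sigma)-c_\perp(\tau s)}\delta .$$

So $\hat\Theta$ extends smoothly to $\delta=0$, with value $\big(s,\ \xi_\perp-\xi_\parallel\,p^\tau_\perp(s)/p^\tau_\parallel(s)\big)$.

*Choice of $\tau$ and $\delta$.* Consider the data

$$\begin{aligned}V&=-\tau\mu\xi'+\tau^2E_\delta(\tau s,\xi),&\Theta&=\Theta_0+\kappa(s)(\hat\Theta-\Theta_0),\\ \iota&=\tau\nu(x),&R&=\tau B_\tau^{-1}\big(\mathcal T_\delta(\xi,\xi'/\tau)-h(x)\big).\end{aligned}$$

For fixed $\tau$, they converge in $C^n$ on the domain of Lemma 4 as $\delta\to0$. The limit of $\Theta$ was computed above, and the limits of $V$ and $R$ are

$$(U'+U^2)\xi+\tau\mu(U\xi-\xi')\qquad\text{and}\qquad\xi'+\tau B_\tau^{-1}(A_\tau\xi-h(x)).$$

By Lemma 2(b) and (c), the limiting data converge to $\mathcal D_0$ in $C^n$ as $\tau\to0$. We can therefore fix $\tau$, and then $\delta$, so that:

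1. $\|\mathcal D-\mathcal D_0\|_n<\eta_0$;
2. $\Theta_\parallel(s,\xi)\notin I$ whenever $s\notin I'$ and $|\xi|\le\rho'$;
3. the distance between $\delta^{-1}c(\tau I)$ and $\delta^{-1}c([0,1]\setminus\tau I')$ exceeds $\rho'+\rho''$.

Condition 3 can be met because, by Lemma 2(a), the sets $c(\tau I)$ and $c([0,1]\setminus\tau I')$ are at positive distance.

*The residual function.* Let $g$ be given by Lemma 4. Let $G=\tau^{-2}g\circ X_\delta^{-1}$, extended by zero outside the slab, and define

$$f(x)=\varepsilon\big(\delta^{-1}F(\delta x)+G(x)\big)\in C_c^\infty(\mathbb R^d,\mathbb R^d).$$

A curve $x(t)=\delta^{-1}c(t)+\bar\xi(t)$ solves $\varepsilon\ddot x+\dot x=f(x)$ if and only if

$$\ddot{\bar\xi}+\mu\dot{\bar\xi}=E_\delta(t,\bar\xi)+G(\delta^{-1}c(t)+\bar\xi).\tag{13}$$

Let $x_0\in K$, and let $\xi$ solve (10) with $x=x_0$. Define $\bar\xi(t)=\xi(t/\tau)$ on $[0,\tau S]$, and continue it on $[\tau S,1]$ by (12). Then $|\bar\xi|\le\rho''$ on $[0,1]$. We check that $\bar\xi$ solves (13).

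- For $t\in\tau I'$ we have $\Theta=\hat\Theta$, and (13) is exactly (10) in the time $t=\tau s$.
- For $t\notin\tau I'$, the term $G$ in (13) vanishes by condition 3. On $[0,\tau S]\setminus\tau I'$, the term $g$ in (10) vanishes by condition 2. Both equations then reduce to (12).

Since $c(0)=\dot c(0)=0$, we have $x(0)=x_0$ and $\dot x(0)=\iota(x_0)/\tau=\nu(x_0)$. So $x$ is the solution of (3). Finally, $c(1)=0$ and (11) give

$$x(1)=\mathcal T_\delta\big(\xi(S),\xi'(S)/\tau\big)=h(x_0).\qquad∎$$

### A.4 Universality of one tied block – Proof of Corollary 1

Polynomial maps are dense in $C(K,\mathbb R^d)$, so we may assume that $h$ is smooth. Let $f_*$ represent $h$ on $K$, as in Theorem 1 with $\nu=0$. Let $\Omega$ be a cube containing the $1$-neighborhood of all its trajectories starting in $K$.

Let $f$ be Lipschitz. As long as the trajectories of $f$ stay in $\Omega$, Gronwall's lemma bounds their distance to those of $f_*$ by $C\sup_\Omega|f-f_*|$. The constant $C$ depends only on $\varepsilon$ and $\mathrm{Lip}(f_*)$. If this bound is less than $1$, they stay in $\Omega$ until time $1$, and

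$$\sup_K|\phi_1^f-h|\le C\sup_\Omega|f-f_*|.$$

Networks with one hidden layer and a continuous non-polynomial activation are dense in $C(\Omega)$ (Leshno et al., 1993). Applying this to each coordinate of $f_*$ gives the first claim. Such a network is Lipschitz when $\sigma$ is, so the convergence of the scheme (2) gives the claim for large depth.

Finally, $\tanh$ networks with $N$ units approximate a $C^r$ function on a cube with uniform error $O(N^{-r/d})$ (Mhaskar, 1996). Since $f_*$ is smooth and does not depend on $N$, we may take $r$ arbitrarily large. ∎
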